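# A short self-contained proof of the asymptotic behaviour of the mean-of-order-p estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-of-order-$p$ estimator of an extreme value index $\gamma>0$ extends the Hill estimator. For i.i.d. data and intermediate levels, Brilhante, Gomes and Pestana (2013) state that it is consistent when $p<1/\gamma$ and the tail is regularly varying. They also give its asymptotic distributional representation when $p<1/(2\gamma)$ and a second-order condition holds with $\rho\le0$. Both statements are proved here by one argument, with no further restriction on the level. The argument combines exact algebraic identities with a crude growth bound, which is proved in a few lines. It quotes no theorem on regular variation and does not treat $p=0$ or $\rho=0$ separately.

*Keywords:* Heavy tails; Hill estimator; Second-order condition; Semi-parametric estimation; Statistics of extremes

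## 1. The class of estimators and aim of the paper

Let $X_1,\dots,X_n$ be independent, identically distributed (i.i.d.) random variables with distribution function $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. Write $U(t):=\inf\{x:F(x)\ge1-1/t\}$. The model has a positive *extreme value index* (EVI) $\gamma$ when

$$\lim_{t\to\infty}U(tx)/U(t)=x^\gamma\qquad\text{for all }x>0. \tag{1}$$

This parameter is estimated from the log-excesses $V_{ik}:=\ln(X_{n-i+1:n}/X_{n-k:n})$, $1\le i\le k<n$, at an *intermediate* level $k=k_n$:

$$k\to\infty,\qquad k/n\to0. \tag{2}$$

The *mean-of-order-$p$* (MOP) EVI-estimators of Brilhante et al. (2013) are

$$H_p(k):=\frac1p\left(1-\Big(\frac1k\sum_{i=1}^ke^{pV_{ik}}\Big)^{-1}\right)\quad(p\ne0),\qquad H_0(k):=\frac1k\sum_{i=1}^kV_{ik},$$

where $H_0$ is the estimator of Hill (1975). They take $p\ge0$, but any fixed real $p$ is allowed here.

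The Box–Cox function $B(x):=\int_0^xe^{py}\,dy$ satisfies

$$1+pB(x)=e^{px},\qquad B(x+y)-B(x)=e^{px}B(y). \tag{3}$$

Hence, as in Paulauskas and Vaičiulis (2013), the whole class is given by one formula,

$$H_p(k)=\frac{M}{1+pM},\qquad M:=\frac1k\sum_{i=1}^kB(V_{ik}). \tag{4}$$

Our aim is a simpler complete proof of Theorem 2 in Brilhante et al. (2013). Section 2 sets out the framework, reviews earlier work and proves the only lemma needed. Section 3 contains the theorem and its proof. In Section 4 we compare this proof with the usual one.

## 2. Preliminary results

### 2.1. First and second-order conditions on a logarithmic scale

Under (1) and (2), $P(X_{n-k:n}\ge1)\to1$. We may therefore replace $U$ by $\max(U,1)$, since a change on events of vanishing probability is absorbed by any $o_p$ term. For $s,u\ge0$, put

$$\ell(s):=\ln U(e^s)-\gamma s,\qquad D(s,u):=\ell(s+u)-\ell(s).$$

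Condition (1) says that $D(s,u)\to0$ as $s\to\infty$, for each $u$. The *second-order condition* asks for a function $A$ and a number $\rho\le0$ such that, for each $u\ge0$,

$$\lim_{s\to\infty}\frac{D(s,u)}{A(e^s)}=h_\rho(u):=\int_0^ue^{\rho v}\,dv. \tag{5}$$

This is condition (10) of Brilhante et al. (2013), with $t=e^s$ and $x=e^u$.

Taking $u=1$ gives $A(e^s)\sim D(s,1)/h_\rho(1)$. Only the asymptotic equivalence class of $A$ will matter, so we may take $A$ measurable and nowhere zero. Moreover, $D(s+u,1)=D(s,u+1)-D(s,u)$, and so

$$\frac{A(e^{s+u})}{A(e^s)}\longrightarrow\frac{h_\rho(u+1)-h_\rho(u)}{h_\rho(1)}=e^{\rho u}. \tag{6}$$

### 2.2. Earlier work

Brilhante et al. (2013) insert the second-order expansion into each of the $k$ summands and average the remainders. This step needs a justification, which they do not give, because the limits (1) and (5) concern one argument at a time. Even the first-order errors need not be uniformly small. For $U(t)=t^\gamma\ln t$ and $k=\lfloor\sqrt n\rfloor$, the ratio of $X_{n:n}/X_{n-k:n}$ to its Pareto approximation tends to $2$ in probability.

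The standard justification uses Potter's bounds for consistency and the uniform inequality of Drees (1998) for the expansion. See de Haan and Ferreira (2006, Section 3.2 and Theorem B.2.18) for the Hill estimator, whose representation is in de Haan and Peng (1998). The MOP class was also introduced and studied by Paulauskas and Vaičiulis (2013) and Beran et al. (2014). Wider classes appear in Segers (2001) and Paulauskas and Vaičiulis (2015). The latter paper states asymptotic normality for $\rho<0$ and $\sqrt kA(n/k)$ convergent.

Three ideas below are borrowed.

- Conditioning on the threshold to obtain i.i.d. summands is classical; see, for instance, Kevei et al. (2020).
- Comparison in mean with an exact Pareto sample underlies the treatment of the Hill estimator by Bobbia et al. (2019, Proposition 3.1 and Theorem 3.7).
- The choice of a common point in Lemma 1 comes from the proofs of Karamata's uniform convergence theorem by Delange (1955) and Csiszár and Erdős (1964); see Bingham et al. (1987, Section 1.2) and Omey and Segers (2009). The lemma itself is a weak form of known bounds (Bingham et al., 1987, Chapter 3).

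### 2.3. Exponential order statistics

We may write $X_i=U(e^{\xi_i})$, with the $\xi_i$ i.i.d. standard exponential. By Rényi (1953), the scaled spacings $j(\xi_{n-j+1:n}-\xi_{n-j:n})$, $1\le j\le n$, with $\xi_{0:n}=0$, are again i.i.d. standard exponential.

Thus $S:=\xi_{n-k:n}$ has mean $\sum_{j=k+1}^n1/j$ and variance less than $1/k$. Under (2), this gives

$$S-\ln(n/k)\xrightarrow{\ p\ }0. \tag{7}$$

Also, the $k$ excesses $\xi_{n-i+1:n}-S$, listed in random order, are i.i.d. standard exponential variables $E_1,\dots,E_k$, independent of $S$. Up to their order, the log-excesses are then

$$\gamma E_i+D(S,E_i),\qquad 1\le i\le k. \tag{8}$$

### 2.4. A bound on increments

**Lemma 1.** *Let $f$ and $a$ be measurable real functions on $[0,\infty)$, with $a$ nowhere zero. Suppose that, for some $\rho\le0$, some continuous $h$ and each $u\ge0$,*

$$\frac{a(s+u)}{a(s)}\to e^{\rho u},\qquad\frac{f(s+u)-f(s)}{a(s)}\to h(u)\qquad(s\to\infty).$$

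*Then for every $\varepsilon>0$ there are constants $s_0$ and $C$ such that, for all $s\ge s_0$,*

$$e^{-\varepsilon}\le e^{-\rho u}\,\frac{a(s+u)}{a(s)}\le e^{\varepsilon}\qquad(0\le u\le1), \tag{9}$$

$$|f(s+u)-f(s)|\le C(1+u)e^{\varepsilon u}\,|a(s)|\qquad(u\ge0). \tag{10}$$

**Proof.** Fix $K>\max_{[0,2]}|h|$. Call a point $w\in[s,s+2]$ *good for $s$* if

$$e^{-\varepsilon/2}\le e^{-\rho(w-s)}\frac{a(w)}{a(s)}\le e^{\varepsilon/2}\qquad\text{and}\qquad|f(w)-f(s)|\le K|a(s)|.$$

For fixed $u\in[0,2]$, the point $s+u$ is good for $s$ once $s$ is large. By bounded convergence, there is an $s_0$ such that, for all $s\ge s_0$, the points of $[s,s+2]$ that are not good for $s$ have Lebesgue measure less than $1/2$.

Let $s\ge s_0$ and $0\le u\le1$. The interval $[s+1,s+2]$ has length one, so it contains a point $w$ that is good for both $s$ and $s+u$. Dividing the two estimates of $a(w)$ gives (9), and in particular $|a(s+u)|\le e^\varepsilon|a(s)|$. The triangle inequality through $f(w)$ then gives

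$$|f(s+u)-f(s)|\le K|a(s)|+K|a(s+u)|\le C|a(s)|,\qquad C:=K(1+e^\varepsilon).$$

For arbitrary $u\ge0$, cut $[s,s+u]$ into steps of length at most one, starting at the points $s+j$. This yields

$$|f(s+u)-f(s)|\le C\sum_{j=0}^{\lfloor u\rfloor}|a(s+j)|\le C(1+u)e^{\varepsilon u}|a(s)|.\qquad\square$$

Taking $f=h=0$ shows that (9) needs only the hypothesis on $a$.

## 3. Asymptotic behaviour of the MOP class

**Theorem 1** (Brilhante et al., 2013, Theorem 2). *Assume (1), with $\gamma>0$, and (2). If $p<1/\gamma$, then $H_p(k)\to\gamma$ in probability.*

*If in addition (5) holds, with $\rho\le0$, and $p<1/(2\gamma)$, then*

$$H_p(k)\overset d=\gamma+\frac{\sigma_p(\gamma)\,Z_k^{(p)}}{\sqrt k}+b_p(\gamma|\rho)\,A(n/k)+o_p\big(A(n/k)\big), \tag{11}$$

*where $Z_k^{(p)}$ is asymptotically standard normal and*

$$\sigma_p(\gamma)=\frac{\gamma(1-p\gamma)}{\sqrt{1-2p\gamma}},\qquad b_p(\gamma|\rho)=\frac{1-p\gamma}{1-p\gamma-\rho}.$$

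**Proof.** Put $q:=1-p\gamma>0$. To treat both statements together, set

- $\alpha(s):=1$, $h:=0$ and $\rho:=0$ for the first;
- $\alpha(s):=A(e^s)$ and $h:=h_\rho$ for the second.

In both cases $\alpha(s+u)/\alpha(s)\to e^{\rho u}$, by (6) in the second. Since $D(s,u)\to0$ and $B(y)\sim y$ as $y\to0$, we also have

$$R(s,u):=\frac{B(D(s,u))}{\alpha(s)}\longrightarrow h(u)\qquad(s\to\infty).$$

Applying (3) to (8) gives the exact decomposition

$$M=\bar B+\alpha(S)\,W,\qquad\bar B:=\frac1k\sum_{i=1}^kB(\gamma E_i),\qquad W:=\frac1k\sum_{i=1}^ke^{p\gamma E_i}R(S,E_i). \tag{12}$$

*The limit of $W$.* By (3) again, $R$ is itself a normalised increment:

$$R(s,u)=\frac{f(s+u)-f(s)}{a(s)},\qquad f(s):=B(\ell(s)),\qquad a(s):=\alpha(s)e^{p\ell(s)}.$$

Here $a(s+u)/a(s)\to e^{\rho u}$, so Lemma 1 applies. With $\varepsilon=q/2$, it gives $|R(s,u)|\le C(1+u)e^{qu/2}$ for all $s\ge s_0$ and $u\ge0$. As $0\le h(u)\le u$, dominated convergence shows that

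$$r(s):=\int_0^\infty e^{-qu}\,|R(s,u)-h(u)|\,du\longrightarrow0.$$

Given $S$, the expected absolute difference between $W$ and $k^{-1}\sum_ie^{p\gamma E_i}h(E_i)$ is at most $r(S)$. By (7), $r(S)\to0$ in probability. Markov's inequality, applied conditionally on $S$, and the law of large numbers therefore yield

$$W\xrightarrow{\ p\ }\int_0^\infty e^{-qu}h(u)\,du=\begin{cases}0&\text{in the first case,}\\[2pt]\dfrac1{q(q-\rho)}&\text{in the second.}\end{cases} \tag{13}$$

*Consistency.* We have $\mathbb E\,B(\gamma E_1)=\gamma/q$. By (12), the first case of (13) and the law of large numbers, $M\to\gamma/q$ and $1+pM\to1/q$ in probability. Hence $H_p(k)\to\gamma$ in probability, by (4).

*The representation.* In the second case, (4) and (12) give the identity

$$H_p(k)-\gamma=\frac{q}{1+pM}\Big(\bar B-\frac\gamma q\Big)+\frac{q\,W}{1+pM}\,A(e^S), \tag{14}$$

and we have just shown that $q/(1+pM)\to q^2$ in probability.

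Define $Z_k^{(p)}$ by writing the first term on the right as $\sigma_p(\gamma)Z_k^{(p)}/\sqrt k$. For $p<1/(2\gamma)$,

$$\operatorname{Var}B(\gamma E_1)=\frac{\gamma^2}{q^2(1-2p\gamma)}=\frac{\sigma_p^2(\gamma)}{q^4}.$$

So $Z_k^{(p)}$ is asymptotically standard normal, by the central limit theorem and Slutsky's lemma.

For the second term, apply (9) to $\alpha$, starting from the smaller of $S$ and $\ln(n/k)$. Since $\varepsilon$ is arbitrary, (7) gives $A(e^S)/A(n/k)\to1$ in probability. By (13), the second term therefore equals

$$\Big(\frac{q}{q-\rho}+o_p(1)\Big)A(n/k),$$

which proves (11). $\square$

**Remark 1.** No assumption on $\sqrt kA(n/k)$ has been made. If this sequence has a finite limit $\lambda$, then (11) shows that $\sqrt k\,(H_p(k)-\gamma)$ converges in distribution to $\mathcal N\big(\lambda b_p(\gamma|\rho),\sigma_p^2(\gamma)\big)$.

**Remark 2.** In their proof, Brilhante et al. (2013) take for the normal term the standardised version of $\bar B$, which equals $q(1+pM)Z_k^{(p)}$. The two choices coincide when $p=0$. In general,

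$$q(1+pM)-1=O_p\big(k^{-1/2}+|A(n/k)|\big).$$

Their choice can thus be used in (11) at the cost of an additional term $O_p(1/k)$, which is absorbed by the remainder when $k|A(n/k)|\to\infty$.

## 4. Comparison and concluding remarks

The simplest earlier complete route known to us is the standard one of Section 2.2. It starts, as ours does, from Rényi's representation. The two then differ as follows.

| Task | Standard route | Present proof |
|---|---|---|
| Consistency | Potter's bounds, in a separate argument | The case $\alpha=1$ of (12) and (13) |
| Averaging the second-order remainders | Drees's inequality | (10) and dominated convergence |
| Replacing the random threshold by $n/k$ | Uniform convergence theorem | (9), from the same point $w$ |
| Passing from logarithms to powers and to $H_p$ | Taylor expansions, with $p=0$ apart | Identities (3) and (14) |

- The main saving is in the second row. Drees's inequality bounds the *error* in (5) by an arbitrarily small multiple of a power. It is established for a specially constructed version of $A$, with different constructions for $\rho<0$ and $\rho=0$. The theorem needs only a bound on the *size* of the increment, with an arbitrary constant, because dominated convergence supplies the smallness.
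- A proof that quotes the three regular variation results in the table is about as long as Section 3, but it rests on their proofs. Here Lemma 1 replaces all three. The only outside results used are Rényi's representation, dominated convergence and elementary probability.
- The contribution is the proof. Neither the theorem nor its extension to negative $p$ is claimed as new.
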